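\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Small battles first: pivotal resource allocation\\ in dynamic two-player Blotto games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players spend fixed budgets on a sequence of Tullock battles with exponent $\alpha\le1$ and unequal prizes. The game is zero-sum, and the payoff is any nondecreasing function of the total prize won, such as the indicator of a weighted majority. We show that the order of the battles governs whether a pure equilibrium exists. If the battles run from smallest to largest and each budget is less than twice the other, a pure Nash equilibrium exists. In every equilibrium, until the payoff is settled, both players spend in proportion to the current pivotality of the battles. For any order and any budgets, this rule is subgame perfect if $\alpha\le\min\{1/2,\rho\}$, where $\rho$ is the minimum, over dates, of the fraction of remaining battles that are at least as large as the current one. For this class of payoffs the constant $1/2$ is sharp, and for every sequence of prizes the bound $\rho$ is sharp within a factor of four.
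\end{abstract}

\section{Introduction}

Presidential primaries are a standard application of dynamic Blotto games. Candidates have limited funds, states of very different sizes vote one after another, and the nomination goes to whoever collects a majority of the delegates. Two benchmark results each capture a part of this situation. Anbarci, Cingiz, and Ismail (2023) allow unequal states, and find that spending in proportion to the prizes is subgame perfect when players maximize their expected total prize. Klumpp, Konrad, and Solomon (2019) let two players compete for a majority of identical states, and find that they split their budgets evenly.

This paper treats unequal states and the majority objective together. Two players meet in $m$ battles in a fixed order, which we call the \emph{calendar}. Each battle is decided by a Tullock contest success function with exponent $\alpha\in(0,1]$, and all past spending and results are observed. The game is zero-sum, and a player's payoff is an arbitrary nondecreasing function of the total prize he or she wins.

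First-order conditions suggest what should replace proportionality. The \emph{pivotality} of a battle is the expected effect of its result on the final payoff. The \emph{pivotal rule} assigns to the current battle a share of the remaining budget equal to its share of the remaining pivotality. With equal budgets and a majority objective, this share is the normalized Banzhaf index of the current state in what is left of the election. Formulas of this kind go back to Lake (1979). The difficulty is that payoffs are not concave, so the formula need not describe an equilibrium. For example, let a state with six delegates vote before seven states with one delegate each, and let $\alpha=1$. Then two candidates with equal budgets who seek a majority have no pure equilibrium.

Our main finding is that ordering the battles by size removes this difficulty, however many and however unequal they are, provided that the budgets are comparable. If smaller battles come first and each budget is less than twice the other, a pure Nash equilibrium exists and every Nash equilibrium follows the pivotal rule (Theorem~\ref{t1}). In the example, it suffices to let the large state vote last.

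We then turn to subgame perfection, with arbitrary budgets and calendars. What matters is a statistic $\rho$ that depends only on how the prizes are ranked. The pivotal rule is subgame perfect for every objective if $\alpha\le\min\{1/2,\rho\}$ (Theorem~\ref{t2}). If $\alpha>4\rho$, then for some objective and budgets there is no pure subgame perfect equilibrium. For general objectives, moreover, the constant $1/2$ cannot be raised, and the budget condition in Theorem~\ref{t1} cannot be dropped (Theorem~\ref{t3}).

\section{Relevant literature}

For additive payoffs, proportional allocation is due to Friedman (1958) in the static game and to Anbarci et al.\ (2023) in the dynamic $n$-player game. The latter authors contrast maximizing delegates with maximizing the probability of winning, and that contrast motivates our question.

In the static weighted majority game with lottery battles, Lake (1979) derived the Banzhaf allocation for equal budgets. Duffy and Matros (2015) identified the only candidate for a pure equilibrium with unequal budgets and verified it in some small games. Kuang, Lu, and Zhu (2026) prove existence and uniqueness when the battles have equal weights but different technologies. They also show by example that pure equilibrium can fail with unequal weights. In these papers the allocation is fixed in advance.

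For sequential battles of equal weight, the even-split result of Klumpp et al.\ (2019) was extended by Li and Zheng (2021). Xie and Zheng (2022) give closed forms for pure Markov perfect equilibria of sequential Blotto games when such equilibria exist.\footnote{We rely on the account of their paper in Liu et al.\ (2024, Section 1.2).} Klumpp (2021) studies tug-of-war with fixed budgets. Fu, Hammond, and Pete (2022) obtain a stake formula of the same type as the pivotal rule for tug-of-war on trees. They observe that the formula can fail globally, and they establish it for a class of trees when most moves are cancelled at random.

We claim no novelty for the spending formula, or for the imitation argument in Lemma~\ref{nec}, a version of which appears in Fu et al.\ (2022). Our contribution is the global analysis of unequal battles: the conditions on the calendar under which the formula is the equilibrium, and the converses. The first step in Lemma~\ref{compare} is a differential form of the averaging argument for identical battles (Klumpp and Polborn, 2006).

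\section{Model}

There are two players with budgets $W_1,W_2>0$, and battles $t=1,\dots,m$ with prizes $x^t>0$. The calendar is \emph{ascending} if $x^1\le\dots\le x^m$. In battle $t$ the players simultaneously spend amounts $w_1,w_2$ out of their remaining budgets. Player~1 (he) defeats player~2 (she) with probability
\begin{equation}\label{csf}
\frac{w_1^\alpha}{w_1^\alpha+w_2^\alpha},\qquad 0<\alpha\le1,
\end{equation}
or with probability $1/2$ if $w_1=w_2=0$. The amounts and the winner are then revealed. If player~1 wins a total prize $s$, he receives $\varphi(s)$ and player~2 receives $-\varphi(s)$. The \emph{objective} $\varphi$ is any nondecreasing function. Player~2's payoff is nondecreasing in her own total, so this class of games is closed under exchanging the players. Strategies are Borel behavior strategies, and a pure strategy is one that never randomizes.

Consider a history $h$ just before battle $t$, at which player~1 has won $s$ and the remaining budgets are $B_1,B_2$. His final payoff will be
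\[
f_h=\varphi(s+x^t\varepsilon_t+\dots+x^m\varepsilon_m),
\]
where $\varepsilon_j\in\{0,1\}$ indicates whether he wins battle $j$. We call $h$ \emph{open} if $f_h$ is not constant. Taking the $\varepsilon_j$ independent with mean $p$, define
\[
F_h(p)=\mathbb E f_h,\qquad I_j(p)=\mathbb E\big[f_h|_{\varepsilon_j=1}-f_h|_{\varepsilon_j=0}\big].
\]
Thus $I_j$ is the pivotality of battle $j$ at $h$. Write $\ell(z)=z/(1+z)$. If $B_2>0$, put $z(h)=(B_1/B_2)^\alpha$ and $p(h)=\ell(z(h))$. Put $p(h)=1$ if $B_1>B_2=0$, and $p(h)=1/2$ if $B_1=B_2=0$.

\medskip
\noindent\textbf{Pivotal strategy profile:} At an open history with $B_1,B_2>0$, player $i$ spends $\theta B_i$, where
\begin{equation}\label{theta}
\theta=\frac{I_t(p)}{I_t(p)+\dots+I_m(p)},\qquad p=p(h).
\end{equation}
At any other history, player $i$ spends $B_i/(m-t+1)$.
\medskip

Under this profile the budget ratio stays constant as long as the history is open. We say that a profile \emph{induces pivotal play} if it prescribes the amounts $\theta B_i$, with probability one, at every open history that the pivotal profile reaches with positive probability. For $\varphi(s)=s$ we have $I_j=x^j$, and \eqref{theta} is the proportional rule.

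\medskip
\noindent\textbf{The current battle and the later ones:} Fix an open history before battle $t$, and let $N=m-t$. Let $F_1(r)$ and $F_0(r)$ be player~1's expected payoffs if he wins or loses battle $t$, respectively, and then wins each later battle independently with probability $r$. Put
\[
G(q,r)=qF_1(r)+(1-q)F_0(r).
\]
Then $G$ is nondecreasing in both arguments on $[0,1]^2$, and $G(p,p)=F_h(p)$. Put also
\[
D=F_1-F_0=I_t,\qquad T(r)=rF_1'(r)+(1-r)F_0'(r)=\sum_{j>t}I_j(r),
\]
so that $\theta=D(p)/(D(p)+T(p))$.

Call a polynomial $g$ \emph{$d$-positive} if it is a nonnegative combination of the terms $r^k(1-r)^{d-k}$, $0\le k\le d$. Such a $g$ is also $(d+1)$-positive. On $(0,1)$ it is either zero or strictly positive, $g(r)/(1-r)^d$ is nondecreasing, and $g(r)/r^d$ is nonincreasing. Each $I_j$ is $N$-positive.

The calendar enters through the following observation. Suppose that $j>t$ and $x^j\ge x^t$. Whatever happens in the other battles, the outcomes $(\varepsilon_t,\varepsilon_j)=(0,0),(1,0),(0,1),(1,1)$ give nondecreasing payoffs in this order. Let $a_j(r),b_j(r),c_j(r)$ be the expected values of the three successive increments when the other later battles are won with probability $r$. These polynomials are $(N-1)$-positive, and
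\begin{equation}\label{swap}
D=(1-r)a_j+rc_j,\qquad I_j=D+b_j.
\end{equation}
The contribution of battle $j$ to $\partial G(q,r)/\partial r$ is $(1-q)a_j+qc_j+b_j$.

\section{Dynamic Blotto games with an ascending calendar}

\begin{theorem}[Existence and characterization: ascending calendars]\label{t1}
Let the calendar be ascending, let $0<\alpha\le1$, and suppose that $1/2<(W_1/W_2)^\alpha<2$. For every objective, the game has a Nash equilibrium in pure strategies, and every Nash equilibrium induces pivotal play. The value of the game is $F_\emptyset\big(W_1^\alpha/(W_1^\alpha+W_2^\alpha)\big)$, where $\emptyset$ is the initial history.
\end{theorem}

Backward induction on the pivotal profile cannot prove this, because a deviation can lead to subgames with very unequal budgets and no pure equilibrium (Section~\ref{limits}). We instead construct a defensive strategy, under which player~2 deliberately overestimates the chances of an opponent who has become poor. Three lemmas are needed. The first replaces the prizes and the objective by a single parameter $\kappa$.

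\begin{lemma}\label{compare}
Fix an open history with $N\ge1$, $D\not\equiv0$, and $x^j\ge x^t$ for all $j>t$. Let $p\in(0,1)$, and put
\[
b=\sum_{j>t}b_j=T-ND,\qquad \kappa=\frac{p\,b(p)}{N(1-p)D(p)}\ge0 .
\]
If $q,r\in[0,1)$ satisfy
\begin{equation}\label{star}
\frac{(1-q)(1-r)^N}{(1-p)^{N+1}}\ \ge\ 1+\kappa\big((r/p)^N-1\big),
\end{equation}
then $G(q,r)\le G(p,p)$.
\end{lemma}

\begin{proof}
Let $S(q,r)=G(q,r)-\int_p^r b$, which is defined for all real $q$ and is affine in $q$ with slope $D(r)$. Let $Q(r)=1-(1-p)^{N+1}/(1-r)^N$. Then $Q(p)=p$ and $Q'=-N(1-Q)/(1-r)<0$. By \eqref{swap},
\begin{align*}
\frac{d}{dr}S(Q(r),r)
&=\sum_{j>t}\Big[(1-Q)a_j+Qc_j-\frac{1-Q}{1-r}\big((1-r)a_j+rc_j\big)\Big]\\
&=\frac{Q-r}{1-r}\sum_{j>t}c_j .
\end{align*}
Since $Q(r)-r$ has the sign of $p-r$, we get $S(Q(r),r)\le G(p,p)$. Hence
\begin{equation}\label{two}
G(q,r)-G(p,p)\le (q-Q(r))D(r)+\int_p^r b .
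\end{equation}
If $r\le p$ and $q\le Q(r)$, both terms are nonpositive and we are done. Otherwise $(q-Q(r))(p-r)\ge0$, because \eqref{star} forces $q\le Q(r)$ when $r>p$. As $D(r)/(1-r)^N$ is nondecreasing, the first term in \eqref{two} is then at most
\[
(q-Q(r))\frac{(1-r)^N}{(1-p)^N}D(p)=(1-p)D(p)\Big[1-\frac{(1-q)(1-r)^N}{(1-p)^{N+1}}\Big].
\]
As $b(r)/r^{N-1}$ is nonincreasing, the second term is at most
\[
b(p)\int_p^r(s/p)^{N-1}ds=(1-p)D(p)\,\kappa\big((r/p)^N-1\big).
\]
By \eqref{star}, the sum of these bounds is nonpositive.
\end{proof}

The second lemma is an inequality between real numbers.

\begin{lemma}\label{scalar}
Let $N\ge1$ be an integer and $P(y)=(1+y/N)^N$. Suppose that $\kappa\ge0$, $0<R\le4$, $Ry\le N$, and $1+y+\kappa Ry>0$. Then
\begin{equation}\label{sc}
(1+y+\kappa Ry)\big(1+\kappa(P(-Ry)-1)\big)\le P(y).
\end{equation}
\end{lemma}

\begin{proof}
Assume $y\ne0$. Note that $y>-1$, so $H(y):=P(y)-1-y\ge0$. Put
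\[
\nu=\frac{N-1}N,\qquad d=Ry,\qquad k=\kappa d,\qquad \gamma=1-\frac dN\ge0,
\]
\[
\mu=\frac{1-\gamma^N}{d}=\frac1N\sum_{i=0}^{N-1}\gamma^i>0,\qquad \delta=1-\mu=\frac{H(-d)}d .
\]
The left side of \eqref{sc} equals
\[
(1+y+k)(1-k\mu)=1+y+k(\delta-y\mu)-\mu k^2 .
\]
Since $ky\ge0$, we are done if $y(\delta-y\mu)\le0$. This covers $N=1$, where $\delta=0$. So let $N\ge2$ and $y(\delta-y\mu)>0$. Maximizing over $k$, we see that it suffices to prove
\begin{equation}\label{disc}
(\delta-y\mu)^2\le4\mu H(y).
\end{equation}

\emph{Case $y>0$.} Here $H(y)\ge\nu y^2/2$ and $d\le4y$, so \eqref{disc} follows from
\begin{equation}\label{pos}
4\delta/d\le\mu+\sqrt{2\nu\mu}.
\end{equation}
If $N=2$, then $\delta/d=1/4$ and $\mu\ge1/2$, which gives \eqref{pos}. If $N=3$, then $\delta/d=(2+\gamma)/9$, $\mu\ge(1+\gamma)/3$, and $\sqrt{2\nu\mu}\ge(2+\gamma)/3$, which again gives \eqref{pos}.

Let $N\ge4$. The inequality of arithmetic and geometric means gives $\mu^2\ge\gamma^{N-1}\ge\gamma^N=1-d\mu$, so $\delta/d\le\mu/(1+\mu)$. Put $s=\sqrt\mu\le1$. Since $\sqrt{2\nu}>6/5$, inequality \eqref{pos} follows from
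\[
(1+s^2)\Big(s+\frac65\Big)-4s=\Big(s-\frac23\Big)^2\Big(s+\frac{38}{15}\Big)+\frac2{27}-\frac s{15}>0 .
\]

\emph{Case $y<0$.} Put $s=-y\in(0,1)$ and $J=-\delta=H(Rs)/(Rs)$. Our assumption says that $|\delta-y\mu|=(1-s)J-s>0$, and this implies $\mu=1+J>1/(1-s)$. Since $\binom Ni N^{-i}\le\nu/i!$ for $i\ge2$,
\[
J\le4\nu s\sum_{i\ge0}\frac{4^i}{(i+2)!}\,s^i .
\]
The first coefficient of this series is $1/2$, and all the others are at most $2/3$. Hence $(1-s)J\le\nu s(2+2s/3)$, and $|\delta-y\mu|\le\nu s(1+2s/3)$. Therefore
\[
\frac{(\delta-y\mu)^2}{4\mu}\le\frac{\nu s^2}4\Big(1+\frac{2s}3\Big)^2(1-s)\le\frac{\nu s^2}4\Big(1+\frac s3\Big)\le\frac{\nu s^2}3 .
\]
Finally, $P''(0)=\nu$ and $P'''\le\nu$ on $[-1,0]$, so $H(-s)\ge\nu s^2/2-\nu s^3/6\ge\nu s^2/3$. This proves \eqref{disc}.
\end{proof}

Player~2's estimate of her opponent's chance in a battle will be
\[
\pi(z)=\begin{cases}(1+4z)/9&\text{if }0\le z\le1/2,\\ \ell(z)&\text{if }z\ge1/2.\end{cases}
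\]
Below $1/2$ this is the tangent line to $\ell$ at $1/2$. Thus $\pi$ is increasing, concave, and continuously differentiable, and $\pi\ge\ell$. The third lemma supplies her spending share $\eta$.

\begin{lemma}\label{defend}
In the setting of Lemma~\ref{compare}, let $z>0$, $p=\pi(z)$, $R=(1-p)/p$, and $\bar R=\min\{R,4\}$. Define $\eta\in(0,1)$ by
\[
\frac{1-\eta}\eta=N(1+\kappa\bar R)\,\frac{(1+z)\pi'(z)}{1-p}.
\]
Then, for all $\xi,z'\ge0$ with $\eta\xi+(1-\eta)z'=z$,
\[
G(\ell(\xi),\pi(z'))\le G(p,p).
\]
If $z>1/2$, then $\eta=D(p)/(D(p)+T(p))$, and the inequality is strict unless $z'=z$.
\end{lemma}

\begin{proof}
Put $q=\ell(\xi)$, $r=p+\pi'(z)(z'-z)$, and $y=N(p-r)/(1-p)$. By concavity, $r\ge\pi(z')>0$. The definitions give
\begin{equation}\label{coords}
\frac{1+\xi}{1+z}=1+y+\kappa\bar Ry,\qquad \frac{1-r}{1-p}=1+\frac yN,\qquad \frac rp=1-\frac{Ry}N .
\end{equation}
In particular $y>-1$, $r<1$, and $Ry<N$. Since $G(q,\pi(z'))\le G(q,r)$, it suffices to verify \eqref{star}. With $\lambda=(1+z)(1-p)\in(0,1]$, that condition reads
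\begin{equation}\label{goal}
\lambda\,(1+y+\kappa\bar Ry)\big(1+\kappa(P(-Ry)-1)\big)\le P(y).
\end{equation}
If $R\le4$ or $y\ge0$, then $P(-Ry)\le P(-\bar Ry)$, and \eqref{goal} follows from Lemma~\ref{scalar} applied to $\bar R$.

Now let $R>4$ and $y=-s<0$. Then $z<1/5$ and $R=(8-4z)/(1+4z)$. We have $R\ell(z)\le2/3$, since this is equivalent to $(1-5z)(1-2z)\ge0$. Also, $\xi\ge0$ gives $s(1+4\kappa)\le\ell(z)$. On $[4s,Rs]$ we therefore have $P'\le\exp(2/3)<2$, and so
\begin{align*}
\kappa\big(P(Rs)-P(4s)\big)&\le\frac{(R-4)\ell(z)}2=\frac{2z(1-5z)}{(1+z)(1+4z)}\\
&\le\frac{(1-2z)^2}{(1+z)(8-4z)}=\frac1\lambda-1 .
\end{align*}
The last inequality holds because
\[
(1+4z)(1-2z)^2-16z(1-5z)=(1-8z)^2+4z^2+16z^3>0 .
\]
As $P(4s)\ge1$, it follows that $\lambda\big(1+\kappa(P(Rs)-1)\big)\le1+\kappa(P(4s)-1)$. Lemma~\ref{scalar}, applied to $\bar R=4$, again gives \eqref{goal}.

Finally let $z>1/2$. Then $\bar R=R$ and $(1+z)\pi'(z)=1-p$, so $(1-\eta)/\eta=N+b(p)/D(p)=T(p)/D(p)$. If $z'\ne z$, then $\pi(z')<r$. The inequality is then strict unless the polynomial $G(q,\cdot)$ is constant. Since $T(p)\ge ND(p)>0$ and $q<1$, this can happen only if $q=0$ and $F_0$ is constant. In that case $G(q,\cdot)=F_0(p)<G(p,p)$.
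\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Define a pure strategy $\tau$ for player~2. At an open history with $t<m$ and $B_1,B_2>0$, she spends nothing if $D\equiv0$. If $D\not\equiv0$, she spends $\eta B_2$, with $\eta$ given by Lemma~\ref{defend} at $z=z(h)$. At all other histories she spends $B_2/(m-t+1)$. Under $\tau$, her budget is positive before every battle.

Let $\Phi(h)=F_h(\pi(z(h)))$ at nonterminal histories, and let $\Phi$ be player~1's payoff at terminal ones. We claim that against $\tau$, whatever player~1 spends, the expected next value of $\Phi$ is at most its current value. This is clear if $h$ is not open. At an open history there are four cases.
\begin{itemize}
\item[(i)] If $B_1=0$, he loses the battle, and $F_0(\pi(0))\le F_h(\pi(0))$.
\item[(ii)] If $B_1>0$ and $t=m$, he wins the battle with probability at most $\ell(z)\le\pi(z)$.
\item[(iii)] If $B_1>0$, $t<m$, and $D\equiv0$, then $F_0=F_1=F_h$ and $z$ cannot increase.
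\item[(iv)] Otherwise, he spends $\eta uB_1$ and keeps $(1-\eta)vB_1$, where $u,v\ge0$ and $\eta u+(1-\eta)v=1$. The expected next value of $\Phi$ is $G(\ell(zu^\alpha),\pi(zv^\alpha))$. Since $\alpha\le1$,
\[
zu^\alpha\le\xi:=z(1+\alpha(u-1)),\qquad zv^\alpha\le z':=z(1+\alpha(v-1)).
\]
We have $\eta\xi+(1-\eta)z'=z$, so Lemma~\ref{defend} applies.
\end{itemize}
Moreover, at an open history with $z>1/2$, the strategy $\tau$ spends $\theta B_2$, and the inequality is strict unless player~1 spends $\theta B_1$. In case (iv) this is part of Lemma~\ref{defend}. In case (ii) it holds because $\theta=1$ and $D>0$. In case (iii) it holds because $\theta=0$ and $F_h$ is strictly increasing.

Initially $z>1/2$, so $\tau$ holds player~1 to at most $F_\emptyset(p(\emptyset))$. Exchanging the players leaves the pivotalities, and hence $\theta$, unchanged. Since initially $1/z>1/2$ as well, player~1 has a pure strategy that guarantees him $F_\emptyset(p(\emptyset))$. These two strategies form a Nash equilibrium with the stated value.

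Now let $\sigma$ be player~1's strategy in any Nash equilibrium. The game is zero-sum, so $\sigma$ earns the value against $\tau$. The expected decrease of $\Phi$ under $(\sigma,\tau)$ is therefore zero in every battle. Consider the finitely many open histories that the pivotal profile reaches with positive probability. At each of them $z$ has its initial value. By induction on the length of the history, each is reached with positive probability under $(\sigma,\tau)$, and strictness forces $\sigma$ to spend $\theta B_1$ there. The same argument applies to player~2.
\end{proof}

\section{Dynamic Blotto games with arbitrary calendars and budgets}

For any calendar, define
\[
\rho=\min_{1\le t\le m}\frac{\#\{j\ge t:\ x^j\ge x^t\}}{m-t+1}.
\]
Ascending calendars have $\rho=1$, and a calendar that opens with its unique largest prize has $\rho=1/m$. The condition $\rho\ge1/2$ says that no prize exceeds the upper median of the prizes then remaining.

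\begin{theorem}[Subgame perfection: arbitrary calendars]\label{t2}
Suppose that $\alpha\le\min\{1/2,\rho\}$. For every objective and all budgets, the pivotal profile is a subgame perfect equilibrium, and every Nash equilibrium induces pivotal play. The value of the subgame at $h$ is $F_h(p(h))$.
\end{theorem}

\begin{proof}
Fix an open history with positive budgets and $0<\theta<1$, and write $z=z(h)$ and $p=\ell(z)$. The main task is to show that
\begin{equation}\label{oneshot}
G\big(\ell(zu^\alpha),\ell(zv^\alpha)\big)\le G(p,p)\quad\text{if }u,v\ge0,\ \ \theta u+(1-\theta)v=1,
\end{equation}
with strict inequality for $v\ne1$.

Let $L$ be the number of $j>t$ with $x^j\ge x^t$, and let $n=L+1$. By hypothesis $\alpha(N+1)\le n$. By \eqref{swap}, the polynomial $E=T-LD$ is $N$-positive. Put $\beta=E(p)/D(p)\ge0$. Then $L+\beta=(1-\theta)/\theta>0$, and the constraint in \eqref{oneshot} is
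\[
u=1+(L+\beta)(1-v).
\]

\emph{Step 1: a bound on player~1's indifference curve.} For $V\ge0$, put $\Delta=1-p+pV$ and $r=\ell(zV)=pV/\Delta$. Define
\[
A(V)=p\big(F_1(r)-G(p,p)\big),\qquad C(V)=(1-p)\big(G(p,p)-F_0(r)\big).
\]
Then $A$ is nondecreasing, $C$ is nonincreasing, and $A(1)=C(1)=K$, where $K=p(1-p)D(p)>0$. For $U\ge0$,
\begin{equation}\label{AC}
G(\ell(zU),\ell(zV))-G(p,p)=\frac{UA(V)-C(V)}{1-p+pU}.
\end{equation}
If $A(V)\le0$, then $V<1$ and $C(V)\ge K$, so \eqref{AC} is negative. We may thus work on the interval where $A>0$, and put $Y=C/A$. Using $dr/dV=p(1-p)/\Delta^2$ and $p(1-p)D(r)=(1-p)A+pC$, we find
\begin{equation}\label{ode}
\frac{VA'-C'}A=\frac{p(1-p)T(r)}{\Delta A}=L\,\frac{1-p+pY}{1-p+pV}+\frac{p(1-p)E(r)}{\Delta A}.
\end{equation}
Each term $r^k(1-r)^{N-k}$ equals its value at $p$ times $V^k/\Delta^N$. For $V\le1$ we therefore have
\[
Y\ge1\ge V,\qquad \Delta A\le K,\qquad E(r)\ge E(p)V^N .
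\]
For $V\ge1$ all of these inequalities are reversed. Now $-Y'=(YA'-C')/A$ and $A'\ge0$. So \eqref{ode} gives $-Y'\ge L+\beta V^N$ for $V\le1$, and the reverse for $V\ge1$. Integrating from $V=1$ in either direction yields
\begin{equation}\label{curve}
Y(V)\ge1+L(1-V)+\beta\,\frac{1-V^{N+1}}{N+1}.
\end{equation}

\emph{Step 2: the budget line lies below this curve.} By \eqref{AC} and \eqref{curve}, it suffices to show for $v\neq1$ that
\[
\frac{u^\alpha-1}\alpha+L\,\frac{v^\alpha-1}\alpha+\beta\,\frac{v^{\alpha(N+1)}-1}{\alpha(N+1)}<0 .
\]
For fixed $y\ge0$, the quantity $(y^a-1)/a$ is nondecreasing in $a>0$. We may thus replace $\alpha$ by $1/2$ in the first two terms, and $\alpha(N+1)$ by $n$ in the third. The resulting inequality is $\sqrt u<X$, where
\[
X=1+Ls+\frac{\beta c}2,\qquad s=1-\sqrt v,\qquad c=\frac{1-v^n}n .
\]
Write $c=(1-v)\mu$, where $\mu$ is the average of $1,v,\dots,v^L$. Expanding gives
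\begin{equation}\label{squares}
X^2-u=Ls^2+\Big(Ls-\frac{\beta c}2\Big)^2+\beta(1-v)\big(\mu(1+2Ls)-1\big).
\end{equation}
The last term is nonnegative. Indeed, if $v<1$, then $2s\ge1-v$, and
\[
n\mu\big(1+L(1-v)\big)=\sum_{i=0}^Lv^i+L(1-v^n)\ge n .
\]
If $v>1$, then $\mu\le v^L\le\exp(-2Ls)$ and $1+2Ls\le\exp(2Ls)$, so $\mu(1+2Ls)\le1$.

Since $L+\beta>0$, the first two terms of \eqref{squares} have a positive sum when $v\ne1$. Thus $X^2>u\ge0$ for all feasible $v\ne1$. As $X$ is continuous in $v$ and equals $1$ at $v=1$, we conclude that $X>\sqrt u$. This proves \eqref{oneshot}, with strict inequality for $v\ne1$.

\emph{Step 3: verification.} Let $\Phi(h)=F_h(p(h))$, and let player~2 use the pivotal strategy. Consider an open history with positive budgets. The expected next value of $\Phi$ equals $\Phi(h)$ if player~1 spends $\theta B_1$, and it is strictly smaller otherwise. For $0<\theta<1$ we have just proved this. If $\theta=0$, the current battle is irrelevant, and spending on it lowers $z$. If $\theta=1$, the later battles are irrelevant, and saving lowers his chance in the current one.

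At the other histories $\Phi$ cannot increase in expectation either. There the payoff is settled, or $\Phi$ is the largest payoff still possible, or player~2 wins every remaining battle, or all remaining battles are fair coin tosses. Hence the pivotal strategy holds player~1 to $\Phi(h)$ in every subgame. By symmetry, his pivotal strategy guarantees him $\Phi(h)$. This proves subgame perfection. The last paragraph of the proof of Theorem~\ref{t1} shows that every Nash equilibrium induces pivotal play.
\end{proof}

\section{Dynamic Blotto games without pure equilibria}\label{limits}

We now show that the restrictions on the calendar, the exponent, and the budgets are all needed.

\begin{theorem}[Nonexistence]\label{t3}\leavevmode
\begin{itemize}
\item[(a)] For every $\alpha\in(0,1]$, there is a weighted majority game with equal budgets and no dictatorial battle that has no pure Nash equilibrium. For $\alpha=1$, the calendar $(6,1,1,1,1,1,1,1)$ is an example.
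\item[(b)] For every calendar and every $\alpha$ with $4\rho<\alpha\le1$, there are an objective and budgets for which no pure subgame perfect equilibrium exists.
\item[(c)] For every $\alpha\in(1/2,1]$, there are an ascending calendar, an objective, and budgets for which no pure Nash equilibrium exists.
\item[(d)] If $\alpha=1$ and $W_2/W_1>2+2\sqrt2$, there are an ascending calendar and an objective for which no pure Nash equilibrium exists.
\end{itemize}
\end{theorem}

At an open history with positive budgets, define the \emph{one-shot game} as follows. The players choose $w_i\in[0,B_i]$, and player~2 pays player~1 the amount $G(q,r)$. Here $q$ and $r$ are the winning probabilities \eqref{csf} at $(w_1,w_2)$ and at $(B_1-w_1,B_2-w_2)$, respectively.

\begin{lemma}\label{nec}
If the one-shot game has a pure saddle point, its value is $G(p,p)$, where $p=p(h)$. If in addition $0<\theta<1$, then \eqref{oneshot} holds.
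\end{lemma}

\begin{proof}
Let player~2 spend $\eta B_2$ at the saddle point. If $0<\eta<1$, player~1 gets $G(p,p)$ by spending $\eta B_1$. If $\eta=0$ he can approach $G(1,p)$, and if $\eta=1$ he can approach $G(p,1)$. So the value is at least $G(p,p)$, and by symmetry it equals $G(p,p)$.

If $0<\theta<1$, then $G(1,p)$ and $G(p,1)$ both exceed $G(p,p)$. Hence $0<\eta<1$, and $\eta B_1$ is a best reply. Its first-order condition is $D(p)/\eta=T(p)/(1-\eta)$, so $\eta=\theta$. This gives \eqref{oneshot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We use two consequences of Lemma~\ref{nec}.

First, suppose that a pure subgame perfect equilibrium exists. Its payoff is $F_h(p(h))$ at histories that are not open or have a zero budget, and by backward induction at all histories. So \eqref{oneshot} holds at every open history with positive budgets and $0<\theta<1$.

Second, suppose that $x^2=\dots=x^m$. At open histories with $1<t<m$ and positive budgets we then have $\kappa=0$ and $\theta=1/(N+1)$. Condition \eqref{star} becomes
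\[
(1+zu^\alpha)(1+zv^\alpha)^N\le(1+z)^{N+1}.
\]
This holds by the inequality of arithmetic and geometric means, since $u+Nv=N+1$ implies $u^\alpha+Nv^\alpha\le N+1$. As in Step~3 above, each player can therefore secure $F_h(p(h))$ in every subgame after the first battle. It follows that the first actions of any pure Nash equilibrium form a saddle point of the one-shot game. If $0<\theta<1$, then \eqref{oneshot} must hold at the initial history.

In each part it thus suffices to violate \eqref{oneshot}.

(a) Take a first prize $N-1$ followed by $N$ prizes equal to $1$, and let $\varphi(s)=\mathbf 1\{s\ge N\}$. Then $F_0(r)=r^N$ and $F_1(r)=1-(1-r)^N$. At $p=1/2$ we have $G(p,p)=1/2$, $D=1-2^{1-N}$, and $T=N2^{1-N}$. The choice $u=0$ gives $v=1+(2^{N-1}-1)/N$ and the payoff $\ell(v^\alpha)^N\ge1-Nv^{-\alpha}$. This tends to $1$ as $N\to\infty$. For $\alpha=1$ and $N=7$, the payoff is $(10/11)^7>1/2$.

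(b) Let $t$ attain the minimum in the definition of $\rho$. With $L$ and $n=L+1$ as before, $\alpha(N+1)>4n$. Take budgets with $(W_1/W_2)^\alpha=z$, and the history before battle $t$ at which nothing has been spent and player~1 has won nothing. Put $c=n/N$ and
\[
\varphi(s)=z^{-1}\mathbf 1\{s\ge x^t\}+cz^{-N-1}\mathbf 1\{s\ge x^t+\dots+x^m\}.
\]
As $z\to0$, the function $G(\ell(zu^\alpha),\ell(zv^\alpha))$ converges in $C^2$ near $(1,1)$ to
\[
g(u,v)=u^\alpha+Lv^\alpha+cu^\alpha v^{\alpha N}.
\]
The budget line is orthogonal to the gradient at $(1,1)$. Its direction therefore converges to $(k,-(1+c))$, where $k=2n-1$. The second derivative of $g$ in this direction is $\alpha(1+c)$ times
\[
(\alpha-1)k^2-2\alpha nk+(1+c)\big(\alpha(L+nN)-k\big).
\]
Since $\alpha N>k$, this expression exceeds its value with $1+c$ replaced by $1$, which is $n\big(\alpha(N-1)-4n+2\big)>0$. Hence \eqref{oneshot} fails for small $z$.

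(c) Take a first prize $1$ followed by $N$ prizes equal to $2$, and let $\varphi(s)=\mathbf 1\{s\ge1\}+c\,\mathbf 1\{s\ge2N\}$ with $c>0$. Then
\begin{equation}\label{extreme}
G(q,r)=1-(1-q)(1-r)^N+cr^N .
\end{equation}
Choose $c=Nz^{1-N}$ and let $z\to0$. Then $1/\theta\to1+N+N^2$, and $z^{-1}G(\ell(zu^\alpha),\ell(zv^\alpha))$ converges locally uniformly to $u^\alpha+Nv^\alpha+Nv^{\alpha N}$. The limit is $2N+1$ at $(1,1)$, while the choice $(u,v)=(1/\theta,0)$ gives $(1+N+N^2)^\alpha$ in the limit. Since $\alpha>1/2$, the latter is larger when $N$ is large.

(d) Use \eqref{extreme} again, with $z=W_1/W_2$ and $R=1/z$. For this objective $\kappa=cp^N/(1-p)^{N+1}$, and $G(q,r)\le G(p,p)$ is equivalent to \eqref{star}. Choose $c$ so that $\kappa=(R-2)/(4R)$. Fix $y>0$, and let player~1 deviate so that $zv=z-(1+z)y/N$. Since $(1-\theta)/\theta=N(1+\kappa R)$, this gives $1+zu=(1+z)(1+y+\kappa Ry)$. If \eqref{star} held for all large $N$, then in the limit
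\[
(1+y+\kappa Ry)\big(1+\kappa(e^{-Ry}-1)\big)-e^y\le0 .
\]
But the left side is $\big((R-2)^2/16-1/2\big)y^2+O(y^3)$. This is positive for small $y$, because $R>2+2\sqrt2$.
\end{proof}

Part (c) also explains the solution concept in Theorem~\ref{t1}. Insert a battle with prize $1/2$ at the start of that example. The calendar is still ascending, the new battle does not affect the payoff, and every budget ratio occurs in some subgame after it. So for each $\alpha>1/2$ there is a game that satisfies the hypotheses of Theorem~\ref{t1} and has no pure subgame perfect equilibrium.

\section{Discussion and concluding remarks}

The calendar determines whether campaigns can be predictable. With comparable budgets and $\alpha\le1$, holding the small battles first gives a unique, deterministic spending plan up to the point where the contest is settled. Holding one large battle first can rule out pure equilibrium, even when $\alpha$ is small. Among the calendars covered by Theorems~\ref{t1} and~\ref{t2}, the order does not affect the value. Every battle that can still matter is won with the same probability, so early victories create no momentum in later battles.

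Anbarci et al.\ (2023) suggest rewarding candidates for each delegate in order to bring about proportional spending. Our results quantify this proposal for two candidates who also care about winning. Suppose that the payoff is the indicator of a majority plus a bonus $\gamma$ per delegate, and let $I_j$ denote pivotality for the majority alone. Under the hypotheses of either theorem, each candidate spends the share
\[
\frac{\gamma x^t+I_t}{\gamma(x^t+\dots+x^m)+I_t+\dots+I_m}
\]
of the remaining budget on state $t$. While the majority is undecided, this is a weighted average of the proportional share and the pivotal share for the majority. It tends to the proportional share as the bonus grows.

Several questions remain open. For $\alpha=1$, the best constant in the budget condition of Theorem~\ref{t1} lies between $2$ and $2+2\sqrt2$. The examples in Theorem~\ref{t3}(b)--(d) use objectives with two thresholds, so better bounds may hold for the majority objective alone. Finally, with three or more players a battle can be more pivotal for one player than for another. Budget ratios then need not stay constant, and our arguments do not apply.

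\begin{thebibliography}{99}

\bibitem{aci} Anbarci, N., K. Cingiz, and M. S. Ismail (2023). Proportional resource allocation in dynamic $n$-player Blotto games. \emph{Mathematical Social Sciences} 125, 94--100. Our references are to the July 2022 version of arXiv:2010.05087.

\bibitem{dm} Duffy, J., and A. Matros (2015). Stochastic asymmetric Blotto games: Some new results. \emph{Economics Letters} 134, 4--8.

\bibitem{fr} Friedman, L. (1958). Game-theory models in the allocation of advertising expenditures. \emph{Operations Research} 6, 699--709.

\bibitem{fhp} Fu, Y., A. Hammond, and G. Pete (2022). Stake-governed tug-of-war and the biased infinity Laplacian. arXiv:2206.08300, revised 2026.

\bibitem{kl} Klumpp, T. (2021). Colonel Blotto's tug of war. University of Alberta Working Paper 2021-03.

\bibitem{kks} Klumpp, T., K. A. Konrad, and A. Solomon (2019). The dynamics of majoritarian Blotto games. \emph{Games and Economic Behavior} 117, 402--419.

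\bibitem{kp} Klumpp, T., and M. K. Polborn (2006). Primaries and the New Hampshire effect. \emph{Journal of Public Economics} 90, 1073--1114.

\bibitem{klz} Kuang, Z., J. Lu, and Y. Zhu (2026). Strategic prize allocation in team contests with pairwise battles: Equilibrium and optimal design. arXiv:2605.25349.

\bibitem{la} Lake, M. (1979). A new campaign resource allocation model. In S. J. Brams, A. Schotter, and G. Schw\"odiauer (eds.), \emph{Applied Game Theory}, 118--132. Physica-Verlag.

\bibitem{lz} Li, X., and J. Zheng (2021). Even-split strategy in sequential Colonel Blotto games. Working paper.

\bibitem{liu} Liu, Y., B. Ni, W. Shen, Z. Wang, and J. Zhang (2024). Stackelberg vs.\ Nash in the lottery Colonel Blotto game. arXiv:2410.07690.

\bibitem{xz} Xie and Zheng (2022). As cited in Liu et al.\ (2024).

\end{thebibliography}

\end{document}
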